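# Which Contexts Protect Every Gap? Exact Thresholds for Inpainting from Fourier Magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real signal of length $L$ has lost $d$ consecutive samples, but its discrete Fourier magnitudes are known. We ask when the surviving samples, called the context, guarantee recovery whatever the gap contained. We find three thresholds, each exact for every $L$. A typical context protects gaps up to about $L/4$, and the best contexts protect gaps up to about $L/3$. If recovery must go through the semidefinite relaxation of Bahrman, Krémé, Magron and Deleforge, the best contexts reach about $2L/7$. We also show that whenever a context protects every content, repeated Gaussian elimination fills the gap. Finally, for each missing fraction below $1/3$, a context with four nonzero samples allows recovery in $O(L\log L)$ operations, with noise amplification independent of $L$ for contents of bounded spectrum.

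## I. Introduction

Inpainting from Fourier magnitudes asks for the missing part of a signal, given the other samples and the modulus of the unpadded discrete Fourier transform (DFT). Bahrman, Krémé, Magron and Deleforge [1] studied it for audio restoration. They proposed an alternating minimization scheme and a convex relaxation (CR) modeled on PhaseCut [2]. The same equations arise in holography, where the known samples form a reference chosen by the experimenter [3].

Existing guarantees are of two kinds. Those of the first kind hold for almost every signal [4], [5]. In particular, the supplement to [1] proves almost-everywhere uniqueness when $d<(L-1)/3$. Those of the second kind fix the context and hold for every content of the gap. Yuan and Wang [6] obtained such a guarantee for almost every context when $L\ge4d-2$, using the autocorrelation lags that depend linearly on the gap. Later work [7] treats higher dimensions and a different convex method, and keeps the factor four in one dimension. A dominant impulse can lower the factor to two by making the signal minimum-phase [8], but only for contents that are small relative to the impulse.

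We study guarantees of the second kind. They belong to affine phase retrieval, where general lower bounds force $L$ to be at least about $3d$ [9], [10]. The constructions that attain those bounds measure the same coordinates repeatedly with different offsets, so they do not apply to a contiguous gap in one DFT.

This leaves two questions. How long a gap can a context protect? Can the relaxation of [1] then fill it? We answer both exactly. The factor four can be lowered to three, whereas the relaxation needs $7/2$ even with the best context. To our knowledge, no exactness threshold was known for this relaxation. We also give a polynomial-time method that works for every context for which recovery of all contents is possible.

Section II sets up the problem and the methods. Section III states and proves the results, and Section IV concludes.

## II. Methods

### A. From inpainting to safe contexts

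Let $1\le d<L$. After a circular shift, the signal is $x=[u;y]$, with *content* $u\in\mathbb R^d$ and *context* $y\in\mathbb R^{L-d}$. We observe $y$ and $b=|\Phi x|$, where $\Phi=[\Phi_{\bar v},\Phi_v]$ is the unitary DFT matrix, split accordingly. We call $y$ **safe** if $u\mapsto|\Phi[u;y]|$ is injective.

Put
$$n=d-1,\qquad m=\lfloor L/2\rfloor+1,\qquad \epsilon=L\bmod 2 .$$
Capital letters denote transforms centered on the gap:
$$X(\omega)=\sum_t x_t\,e^{-i\omega(t-n/2)}=U(\omega)+Y(\omega).$$
Likewise $H$ and $W$ are the transforms of vectors $h,w\in\mathbb R^d$ placed in the gap. The *grid* consists of the frequencies $2\pi f/L$, where $|X|=\sqrt L\,b_f$. The variable $\xi=\cos\omega$ takes $m$ values on the grid, so we identify even $2\pi$-periodic real functions on the grid with $\mathbb R^m$. Let $\mathcal C_k$ be the real polynomials in $\xi$ of degree at most $k$.

The contents $w\pm h/2$ give the same magnitudes exactly when
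$$\Re\big(\overline H\,(Y+W)\big)=0\quad\text{on the grid}.\tag{1}$$

### B. Convex relaxation

With $\tilde m=[(\Phi_{\bar v}\Phi_{\bar v}^{\mathsf H}-I)\operatorname{diag}(b),\ \Phi_vy]$, the relaxation of [1] is
$$\min_{\tilde U\succeq0,\ \operatorname{diag}\tilde U=\mathbf 1}\ \operatorname{trace}(\tilde m^{\mathsf H}\tilde m\,\tilde U),$$
over Hermitian matrices of size $L+1$. Let $D=\operatorname{diag}(b,1)$. We say that CR is *exact* at $x$ if every minimizer satisfies $D\tilde UD=[\Phi x;1][\Phi x;1]^{\mathsf H}$. When $b$ has no zero entry, this means that the true rank-one phase matrix is the only minimizer. We call $y$ **CR-safe** if CR is exact at $[u;y]$ for every $u$.

**Lemma 1.** *CR is not exact at $x$ if and only if, for some nonzero $h\in\mathbb R^d$, the function $\Re(\overline H(X+H/2))$ agrees on the grid with an element of $\mathcal C_n$ that is nonpositive for all real $\omega$.*

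*Proof.* We pass to the signal domain, as in the comparison of PhaseCut and PhaseLift in [2]. The optimal value is zero. Hence the matrices $D\tilde UD$ coming from minimizers are exactly the positive semidefinite matrices with diagonal $(b^2,1)$ and range in $\ker[-\Phi_v^{\mathsf H},y]$. (Where $b_f=0$, complete $\tilde U$ by a diagonal entry $1$.) They can be written
$$J\begin{bmatrix}K&h\\h^{\mathsf H}&1\end{bmatrix}J^{\mathsf H},\qquad J=\begin{bmatrix}\Phi_{\bar v}&\Phi x\\0&1\end{bmatrix},$$
where $K\succeq hh^{\mathsf H}$ and
$$\sum_{t,t'}K_{tt'}e^{-i\omega(t-t')}+2\Re(\overline HX)=0\quad\text{on the grid}.$$
Since $J$ is injective, exactness means that every solution has $K=0$.

As $x$ is real, the conjugate of a solution is a solution. Taking real parts preserves $\operatorname{trace}K$, so it suffices to consider real solutions. If $h=0$, summing over the grid gives $\operatorname{trace}K=0$. Finally, as $K-hh^{\mathsf T}$ ranges over real positive semidefinite matrices, its contribution to the sum ranges over all nonnegative elements of $\mathcal C_n$, by the Fejér–Riesz theorem. ∎

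In particular, a CR-safe context is safe.

### C. Successive linearization

Once some of the measurement equations have been solved, others may become linear. For a subspace $E\subset\mathbb R^d$, let $\Pi_E$ be the orthogonal projector of $\mathbb R^m$ with kernel
$$\operatorname{span}\{\Re(\overline HW):h\in E,\ w\in\mathbb R^d\}.$$
For every $u$ and every $h\in E$,
$$\Pi_E\big(|Y+U+H|^2-|Y+U|^2\big)=2\,\Pi_E\Re(\overline HY).\tag{2}$$

**Algorithm 1.** Start with $u=0$ and $E=\mathbb R^d$. While $E\ne0$:

1. Compute $E'=\{h\in E:\Pi_E\Re(\overline HY)=0\}$.
2. If $E'=E$, stop and report "unsafe".
3. Find $h\in E$ with $2\Pi_E\Re(\overline HY)=\Pi_E(Lb^2-|Y+U|^2)$.
4. Set $u\leftarrow u+h$ and $E\leftarrow E'$.

Return $u$.

*Remark.* Solving for one group of unknowns at a time goes back to the boundary recursion of Hayes and Quatieri [11]. We will show that, for the present problem, this strategy succeeds for every safe context.

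## III. Thresholds: statements and proofs

### A. Results

**Theorem 1.**

- **(a)** *If $4d\le L+2$, almost every context is CR-safe. If $4d>L+2$, almost every context is unsafe and has a nonempty open set of contents at which CR is not exact.*
- **(b)** *A CR-safe context exists if and only if $7d\le2L+3-\epsilon$.*
- **(c)** *A safe context exists if and only if $3d\le L+1$.*

The first sentence of (a) is essentially the argument of [6]. For the frame length $L=1024$ used in [1], the three limits are $256$, $293$ and $341$ samples.

**Theorem 2.** *Algorithm 1 uses $O(L^5)$ exact arithmetic operations. It reports "unsafe" if $y$ is unsafe, and otherwise returns the true content.*

**Theorem 3.** *Let $d=\alpha L\ge2$.*

- **(a)** *If $\alpha<1/3$, there is a context with four nonzero samples, each $\pm1/2$, with the following property. For every $R>0$, a decoder using $O(L\log L)$ arithmetic operations and root extractions maps any $b'\in\mathbb R^L$ to an estimate $u'$ such that*
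$$\|u'-u\|\le(8R+8)^{3+2\alpha/(1-3\alpha)}\,\|b'-b\|$$
*whenever the true content satisfies $\sup|U|\le R$.*
- **(b)** *If $\alpha>1/3$ and $3\mid L$, then for every context and every $R>3\sup|Y|/\sqrt{3\alpha-1}$, two distinct contents with $\sup|U|\le R$ have the same magnitudes.*

By part (b), the obstruction at one third does not require contents much larger than the context.

### B. Reduction to poles

A *form* is a real homogeneous polynomial in $c=\cos(\omega/2)$ and $s=\sin(\omega/2)$. As functions, forms of degree $k$ are the real trigonometric polynomials with frequencies $-k/2,-k/2+1,\dots,k/2$. A nonzero form of degree $k$ has $k$ complex projective roots, and its real roots are its zeros modulo $2\pi$. Divisibility always refers to forms, so $c^2+s^2$ counts as a nonconstant factor. Parity refers to $\omega\mapsto-\omega$.

The even forms of degree $2k$ are identified with $\mathcal C_k$. Writing $H=A+iB$ identifies $h\in\mathbb R^d$ with a pair of forms of degree $n$, with $A$ even and $B$ odd. We also write $Y=Y_1+iY_2$ and $W=W_1+iW_2$.

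We use Bézout's identity in the following form.

**Lemma 2.** *Let $A,B$ be forms, not both zero. Every form of degree $k\ge\deg A+\deg B$ that is divisible by $\gcd(A,B)$ equals $AW_1+BW_2$ for some forms $W_1,W_2$.*

*Proof.* This is clear if one form is zero. Otherwise divide by the gcd, so that $A,B$ are coprime. The kernel of $(W_1,W_2)\mapsto AW_1+BW_2$ consists of the multiples of $(B,-A)$ and has dimension $k-\deg A-\deg B+1$. The image therefore has dimension $k+1$. ∎

Let $V$ be the space of $h\in\mathbb R^d$ for which some $P\in\mathcal C_n$ satisfies
$$AY_1+BY_2=P\quad\text{on the grid}.\tag{3}$$
If $m\ge d$, then $P$ is unique and $V$ is defined by $m-d$ linear equations, so
$$\dim V\ge2d-m.\tag{4}$$

Consider the expression
$$F=P+AW_1+BW_2,\qquad h\in V\setminus\{0\},\quad w\in\mathbb R^d.\tag{5}$$
By (1), $y$ is unsafe exactly when some $F$ vanishes identically. By Lemma 1 with $u=w-h/2$, it fails to be CR-safe exactly when some $F$ is nonpositive. In both statements $W_1,W_2$ may be arbitrary forms of degree $n$, since averaging $F(\omega)$ and $F(-\omega)$ restores the required parities.

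For nonzero $h\in V$, factor out the gcd $g$ of its triple:
$$(A,B,P)=g\,(A_1,B_1,P_1),\qquad G_1=\gcd(A_1,B_1).$$
The **poles** of $h$ are the roots of $G_1$. They are the points where $P$ vanishes to lower order than both $A$ and $B$.

**Lemma 3.** *Let $m\ge d$.*

1. *The context is unsafe if and only if some nonzero $h\in V$ has no pole.*
2. *It is not CR-safe if and only if some nonzero $h\in V$ has $P\le0$ in a neighborhood of each of its real poles.*

*Proof.* By Lemma 2, $F=0$ is solvable if and only if $G_1$ divides $P_1$, that is, $G_1$ is constant. This proves the first claim.

At a real pole, $A_1=B_1=0$ and $P_1\ne0$. Thus every $F=g(P_1+A_1W_1+B_1W_2)$ has the same sign as $P$ nearby, and the condition in the second claim is necessary.

Conversely, assume that condition. Let $g'$ be the largest divisor of $g$ coprime to $G_1$. Since
$$\deg g'+\deg G_1\le n\le\deg P_1,$$
Lemma 2 gives $P_1+G_1T=g'T'$ for some forms $T,T'$. By Lemma 2 again,
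$$F_0=P+gG_1T=gg'T'$$
has the form (5). Near a real pole, $F_0\le0$. At any other real zero of $H$, both $g$ and $g'$ vanish to the same order as $H$, so $F_0/|H|^2$ is bounded nearby. Hence $F_0-M|H|^2\le0$ for large $M$. This expression has the form (5), with $W$ replaced by $W-MH$. ∎

### C. Typical contexts

*Proof of Theorem 1(a).* Suppose first that $m>d$. Then $V$ is the kernel of an $(m-d)\times d$ matrix depending linearly on $y$. For a unit impulse at position $m-1$,
$$\Re(\overline HY)=\sum_th_t\cos((m-1-t)\omega),$$
so the equations defining $V$ are $h_t=0$ for $t<m-d$.

The condition $4d\le L+2$ is equivalent to $m\ge2d$. In that case $V=0$ for the impulse, hence for almost every $y$. Such contexts are CR-safe.

If $d<m<2d$, then for almost every $y$ there is a unique $h(y)\in V$ whose last $2d-m$ entries are $(0,\dots,0,1)$. It depends rationally on $y$. At the impulse, $H=(c-is)^n$, whose real and imaginary parts are coprime. Their resultant is therefore nonzero for almost every $y$. If $m\le d$, the same $H=(c-is)^n$ lies in $V$ for every $y$.

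In both cases, Lemma 2 gives one $w$ with $F=0$ and another with $F=-1$. The first shows that $y$ is unsafe. Near the second, $F$ stays negative, so CR is not exact on an open set of contents. ∎

### D. The one-third bound and Algorithm 1

*Proof of necessity in Theorem 1(c).* We use the cancellation argument of [9], [10], keeping track of the real DFT coefficients. Suppose $L\le3d-2=3n+1$. Take the frequency indices $|f|\le\lfloor n/2\rfloor$, together with $L/2$ if $n$ is odd and $L$ is even. This is a symmetric set of at most $d$ indices. Vandermonde interpolation, followed by taking real parts, gives $w\in\mathbb R^d$ with $Y+W=0$ on this set.

The number of equations left in (1) is $\lfloor L/2\rfloor-n/2$ for even $n$, and $\lfloor(L-1)/2\rfloor-(n-1)/2$ for odd $n$. Both are at most $n<d$, so (1) has a solution $h\ne0$. ∎

When $L\ge3d-1$, we have $m\ge d$ and $L>3n$. For $h,h'\in V$, put $\Delta(h,h')=AB'-A'B$. For a nonzero subspace $E$, let $G_E$ be the gcd of all the forms $A,B$ of its elements.

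**Lemma 4.** *Let $L\ge3d-1$ and $0\ne E\subset V$.*

1. *If $\Delta=0$ on $E\times E$, all nonzero elements of $E$ have the same reduced triple $(A_1,B_1,P_1)$, up to a scalar.*
2. *Otherwise, some $h\in E$ has $\gcd(A,B)=G_E$.*

*Proof.* By (3), $AP'-A'P=\Delta Y_2$ and $BP'-B'P=-\Delta Y_1$ on the grid. If $\Delta=0$, these forms of degree $3n<L$ vanish identically. The triples are then proportional, which gives the first claim.

For the second, divide all pairs $(A,B)$ by $G_E$, and fix $h$ with $\Delta(h,\cdot)\ne0$. Avoiding finitely many proper subspaces, choose $h'$ such that $\Delta(h,h')\neq0$ and the four forms $A,B,A',B'$ have no common root. Any common root of $A'+tA$ and $B'+tB$ is a root of $\Delta(h,h')$, and each such root occurs for at most one $t$. These two forms are therefore coprime for all but finitely many real $t$. ∎

*Proof of Theorem 2.* There are at most $d$ rounds. Each is dominated by elimination on at most $d^2$ vectors in $\mathbb R^m$, which gives the operation count.

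By (2), every content consistent with $b$ stays in $u+E$, and the system in step 3 is solvable. The subspaces $E$ do not depend on $b$. So if they reach $0$, the context is safe and the output is correct.

Suppose instead that $E'=E\neq0$. We must show that $y$ is unsafe, and by the preceding bound we may assume $L\ge3d-1$. The definition of $\Pi_E$ shows that $E\subset V$ and that $G_E$ divides $P$ for every $h\in E$.

In the second case of Lemma 4, this gives an element without poles. In the first case, $G_E=g_EG_1$, where $g_E$ is the gcd of the factors $g$. Since $g_EG_1$ divides every $gP_1$, it divides $g_EP_1$. Hence $G_1$ is constant, and again there are no poles. Lemma 3 shows that $y$ is unsafe. ∎

### E. The two-sevenths bound

*Proof of necessity in Theorem 1(b).* Let $y$ be CR-safe, so that $L\ge3d-1$, and put $\ell=\dim V$. We prove
$$4\ell\le n+\epsilon.\tag{6}$$
This suffices by (4), because $4(2d-m)\le n+\epsilon$ is equivalent to $7d\le2L+3-\epsilon$. We may assume $\ell\ge1$.

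**Step 1: $\Delta$ vanishes on $V\times V$.** Suppose it does not. Fix $\zeta\in[0,\pi)$. Let $\kappa$ be the order of $G_V$ at $\zeta$, and let $\lambda$ be the least order of $P$ at $\zeta$ over $V$. We claim that $\lambda\ge\kappa$.

Assume $\lambda<\kappa$, and take $h$ attaining $\lambda$. Some $h'\in V$ has $\Delta(h,h')\ne0$, since otherwise all pairs would be proportional to $(A,B)$. Choose $h'$ to minimize the order of $\Delta(h,h')$ at $\zeta$. After subtracting a multiple of $h$, which does not change $\Delta$, all of $A',B',P'$ vanish to order at least $\lambda+1$ at $\pm\zeta$.

If $\zeta$ is on the grid, (3) and $\kappa\geq1$ give $\lambda\ge1$. If $\zeta=0$, evenness improves this to $\lambda\ge2$. The quadratic form representing $\xi-\cos\zeta$ has simple roots at $\pm\zeta$, or a double root if $\zeta=0$. We may therefore divide $(A',B',P')$ by it and multiply by $c^2+s^2$.

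The new triple has the same degrees and parities. It satisfies (3) away from $\pm\zeta$. If $\pm\zeta$ are grid points, it still vanishes there, so it satisfies (3) there too. It thus defines an element of $V$ for which $\Delta(h,\cdot)$ has smaller order at $\zeta$. This contradiction proves the claim.

By the claim and symmetry, the element given by the second case of Lemma 4 has no real pole except possibly $\pi$. Its $P$ is a polynomial in $\cos\omega$, so it does not change sign at $\pi$. This element or its negative meets the second condition of Lemma 3, contradicting CR-safety.

**Step 2: the structure of $V$.** By Lemma 4, the triples of $V$ are multiples $g\,(A_1,B_1,P_1)$ of one reduced triple. A gcd of forms that are each even or odd is itself even or odd. The admissible $g$ are therefore exactly the forms of a fixed degree and parity that vanish at the grid points where $P_1\ne A_1Y_1+B_1Y_2$.

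Forms of fixed degree and parity are $c^is^j$ times a polynomial in $\xi$ of bounded degree, with $i,j\in\{0,1\}$ fixed. The vanishing conditions prescribe some roots of that polynomial. Absorbing all fixed factors, we find that the triples of $V$ are exactly
$$\gamma\,(A_0,B_0,P_0),\qquad\gamma\in\mathcal C_{\ell-1}.$$
Here $A_0,B_0$ have degree $n-2(\ell-1)$, $P_0$ is a polynomial in $\xi$, and the three satisfy (3). All nonzero elements of $V$ have the same poles.

**Step 3: counting poles.** Let $k$ be the number of poles in $[0,\pi]$. Lemma 3 gives $k\ge1$. Let $k'$ count those at which $P_0$ changes sign as a function of $\omega$. These lie in $(0,\pi)$.

Multiply $P_0$ by $\xi-\cos\zeta$ for each of these $k'$ poles $\zeta$. The product does not change sign at any pole. At most $k-1$ further linear factors, with roots between consecutive poles, make its signs agree at all poles. Hence some nonzero $\gamma$ of degree at most $k+k'-1$ has $\gamma P_0\le0$ near every real pole. By Lemma 3, $\gamma\notin\mathcal C_{\ell-1}$, so
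$$k+k'\ge\ell+1.$$

Now count the common roots of $A_0,B_0$ with multiplicity. At a pole, the multiplicity exceeds the order of $P_0$.

- A pole in $(0,\pi)$ and its reflection contribute at least two roots, and at least four if $P_0$ changes sign.
- A pole at $0$ or $\pi$ that lies on the grid contributes at least two, because (3) forces $P_0=0$ there.
- The only remaining case is $\pi$ for odd $L$, which contributes at least one.

Thus
$$n-2(\ell-1)\ge2(k+k')-\epsilon\ge2(\ell+1)-\epsilon,$$
which is (6). ∎

### F. Optimal contexts

*Proof of sufficiency in Theorem 1(b) and (c).* Either inequality implies $L\ge3d-1$. By part (a), we may assume $\ell:=2d-m\ge1$.

We prescribe $Y$ on the grid. Any even $Y_1$ and odd $Y_2$ with $Y(\omega+2\pi)=(-1)^nY(\omega)$ come from a real signal. That signal need not vanish in the gap: its samples there only translate $w$, so Lemma 3 still applies to its context.

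Put $p=\lceil d/2\rceil$, $q=\lfloor d/2\rfloor$ and
$$k=m-d-q=p-\ell.$$
Let $\delta=1$ if $d$ is even and $L$ is odd, and $\delta=0$ otherwise. From $L\ge3d-1$ we get $k\ge0$ and $k+\delta\ge1$. Let $\rho=1$ for odd $d$ and $\rho=c$ for even $d$. Even forms of degree $n$ can be written $A=\rho\tilde A$ with $\tilde A\in\mathcal C_{p-1}$.

Mark $k$ distinct points of $(0,\pi)$ off the grid, and let $G$ be the monic polynomial in $\xi$ of degree $k$ that vanishes at them. If $\delta=1$, mark $\pi$ as well. Choose $S\in\mathcal C_k$ taking the values $+1$ and $-1$ alternately at the marked points. Define
$$Y_1=\rho^{1-2\delta}\,\frac SG,\qquad Y_2=\sin\big((n/2+q)\omega\big).$$
These functions are finite on the grid and have the required symmetries.

For $h\in V$, relation (3) becomes
$$G\,(P-BY_2)=\rho^{2-2\delta}S\tilde A.$$
In $\xi$, the left side has degree at most $k+n+q=m-1$, and the right side has degree at most $k+n$. The equality therefore holds identically, and $BY_2\in\mathcal C_n$. But a nonzero odd $B$ has top frequency at least $1$ for even $n$, and at least $1/2$ for odd $n$. In either case $BY_2$ would have degree at least $n+1$. Hence $B=0$.

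It follows that $G$ divides $\tilde A$, so
$$A=\rho\,G\gamma,\qquad P=\rho^{2-2\delta}S\gamma,\qquad\gamma\in\mathcal C_{\ell-1}.$$
Every marked point is thus a pole of every nonzero $h\in V$. The context is safe, which proves (c).

If $P\le0$ near all marked points and $\gamma\ne0$, then $\gamma$ changes sign between consecutive ones. This requires $\ell\ge k+\delta$. By Lemma 3, the context is therefore CR-safe whenever
$$2\ell\le p+\delta-1=\lfloor(n+\epsilon)/2\rfloor.$$
This is equivalent to $4\ell\le n+\epsilon$, the inequality in (b). ∎

### G. Robustness to magnitude noise

*Proof of Theorem 3(a).* Put $q=\lfloor d/2\rfloor$, $N=m-d-q$ and $\sigma=n/2+N$. Then $N\ge(1-3\alpha)L/2>0$. With indices modulo $L$, take
$$x_{-N}=x_{n+N}=x_{-N-q}=\tfrac12,\qquad x_{n+N+q}=-\tfrac12,$$
and set the rest of the context to zero. On the grid, $Y_1=\cos\sigma\omega$ and $Y_2=\sin(\sigma+q)\omega$. We use these formulas for all $\omega$. Writing $U=A+iB$, we have
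$$F:=|X|^2-|Y|^2=2Y_2B+B^2+2Y_1A+A^2\in\mathcal C_{m-1}.$$

Below, the norm of a trigonometric polynomial is the Euclidean norm of its Fourier coefficients. On $\mathcal C_{m-1}$ it is at most the root mean square (RMS) over the grid. On forms of degree $n$ the two are equal.

*The odd part.* Clip $\sqrt L\,b'$ to $[0,R+2]$, square it, subtract $|Y|^2$ and take the even part. This gives an estimate $F'$ with RMS error at most
$$\eta=2(R+2)\|b'-b\|.$$
Write $B=\sum_{j>0}\beta_j\sin j\omega$. The part of $F$ with frequencies above $n+N$ is exactly $-\sum_j\beta_j\cos(\sigma+q+j)\omega$. Reading these coefficients from $F'$ gives $B'$ with $\|B'-B\|\le\eta$.

*The square of the even part.* Let $B''$ be $B'$ clipped to $[-R,R]$ on the grid. Project $F'-2Y_2B''-B''^2$ orthogonally onto $\mathcal C_{n+N}$ on the grid, and add $Y_1^2$. The result $T'$ estimates $T=(Y_1+A)^2$, with
$$\|T'-T\|\le(2R+3)\eta.$$

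*The square root.* With $z=e^{i\omega}$, the function
$$\Psi(z)=2z^{\sigma}(Y_1+A)=1+z^N\big(2z^{n/2}A+z^{n+N}\big)$$
is a polynomial, and $\Psi^2=4z^{2\sigma}T$. The maximum principle gives $|\Psi-1|\le(2R+1)|z|^N$ on the unit disc. Choose $r$ with $r^{-N}=8R+4$. On $|z|=r$ we then have $|\Psi-1|\le1/4$. So $\Psi^2$ takes its values in the disc of center $1$ and radius $3/4$. On that disc the principal square root is $1$-Lipschitz, and it returns $\Psi$.

Evaluate $4z^{2\sigma}T'$ at $4\sigma+1=O(L)$ equally spaced points of $|z|=r$. Project the values onto that disc and take square roots. Apply an inverse DFT and divide the $j$th coefficient by $r^j$. The coefficients of $\Psi$ with indices $N,\dots,N+n$ are those of $2A$. By Parseval's identity, we obtain $A'$ with
$$\|A'-A\|\le2r^{-N-n}\|T'-T\|\le(4R+6)(8R+4)^{1+n/N}\eta.$$

Let $u'$ be the real part of the vector with transform $A'+iB'$. Then
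$$\|u'-u\|\le(8R+8)^{3+n/N}\|b'-b\|,$$
and $n/N\le2\alpha/(1-3\alpha)$. The decoder uses a fixed number of FFTs of length $O(L)$. ∎

*Proof of Theorem 3(b).* Put $N=d-L/3$. Let $\tilde y$ be the sum of the three circular shifts of $[0;y]$ by multiples of $L/3$. The window
$$\chi=\mathbf 1_{[0,L/3)}*\tfrac1N\mathbf 1_{[0,N)}$$
is supported in the gap, and its three shifts sum to $1$. Set $w=-\chi\tilde y$. The three shifts of $[w;y]$ then sum to zero, so $Y+W$ vanishes at every frequency index divisible by $3$. Only $L/3<d$ equations remain in (1), and they have arbitrarily small solutions $h\ne0$.

Finally, the unnormalized DFT of $\tilde y$ is bounded by $3\sup|Y|$. The convolution theorem, Cauchy–Schwarz and Parseval give
$$\sup|W|\le3\sup|Y|\,\big\|\mathbf 1_{[0,L/3)}\big\|\,\big\|\tfrac1N\mathbf 1_{[0,N)}\big\|=\frac{3\sup|Y|}{\sqrt{3\alpha-1}}.$$
The contents $w\pm h/2$ are as required. ∎

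### H. Complex signals and images

Gao, Sun, Wang and Xu [9] proved that any family of affine magnitude measurements that is injective on $\mathbb C^d$ has at least $3d$ members. One DFT attains this minimum.

**Proposition 4.** *For complex contents and contexts, a safe context exists if and only if $L\ge3d$.*

*Proof.* Necessity is the bound just quoted. For sufficiency, choose coprime forms $G_1,G_2$ of degrees $1$ and $d$ with no roots on the grid. Choose $S_j$ of degree $n+\deg G_j$ coprime to $G_j$, and put $Y=S_1/G_1+iS_2/G_2$. As before, samples in the gap are absorbed into $w$.

Now $A,B,W_1,W_2$ are arbitrary forms of degree $n$, and (1) reads
$$AG_2(S_1+G_1W_1)+BG_1(S_2+G_2W_2)=0$$
on the grid. This form has degree $3d-1<L$, so it vanishes identically. Thus $G_2$ divides $B$, and $B=0$ because $\deg G_2>n$. Since $S_1+G_1W_1\ne0$, we also get $A=0$. ∎

For a complex $d\times d'$ block in a $3d\times d'$ array, put this context in the first column and zeros elsewhere outside the block. A DFT along the rows gives $d'$ copies of the one-dimensional problem. Every such image is therefore determined by one diffraction pattern with three measurements per pixel, which is the minimum possible.

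## IV. Conclusion

Recovery of every content of a contiguous gap is possible up to a missing fraction of $1/4$ for typical contexts, $2/7$ for the convex relaxation with the best context, and $1/3$ for any method with the best context. The last two differ because uniqueness needs only one pole, whereas the relaxation needs many real poles with alternating signs. Successive linearization handles every safe context, and a four-sample context gives fast and stable recovery at every fraction below $1/3$.

Safe contexts beyond $1/4$ are exceptional, so the constructions apply where the known samples can be designed, as with pilots or holographic references. The impossibility results apply to all contexts. They concern exactness of the relaxation for all contents, and do not determine its success probability on random signals or the effect of refining its output by alternating minimization.
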